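# Differentially Private Analysis after Sliced Inverse Regression: No Privacy Cost for the Ambient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient dimension reduction is a first step: the analyst reduces $p$ covariates to a few indices and then studies how the response depends on them. Existing private methods publish the estimated directions, which can be done consistently only when $p\ll n\varepsilon$. We prove that the subsequent analysis need not pay this price. For Gaussian covariates with arbitrary unknown covariance, every $\varepsilon$-differentially private analysis of the reduced data can be reproduced from the raw data by a $(7\varepsilon,\delta)$-differentially private algorithm. The indices are blurred by a variance of order $p/n+1/(n\varepsilon)$, up to logarithms, so no term involves both $p$ and $\varepsilon$. As a consequence, the private minimax risk for an $\alpha$-smooth link on $k$ indices, $\alpha>1$, is $n^{-2\alpha/(2\alpha+k)}+(n\varepsilon)^{-2\alpha/(\alpha+k)}+(p/n)^{\alpha}$. Only the last term carries logarithmic factors, and it is present without privacy. The theorem applies to any reduction method that is stable under deletions, including a sparse method for exponentially large $p$. The general algorithm is not computationally efficient. For noisy sums we give a version that runs in polynomial time with high probability.

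*Keywords:* sufficient dimension reduction, differential privacy, link function, minimax optimality.

## 1 Introduction

### 1.1 Sufficient Dimension Reduction

Let $Y$ be a response and $x\in\mathbb R^p$ a vector of covariates. Sufficient dimension reduction looks for a $p\times k$ matrix $B$, with $k$ small, such that
$$Y\perp\!\!\!\perp x\mid B^\top x. \tag{1}$$
The best known estimator of its column space is sliced inverse regression (SIR; Li, 1991).

The directions are rarely the end of the study. The analyst goes on to plot $Y$ against $B^\top x$, which gives the sufficient summary plot of Cook (1998), and to fit a link function. Typical questions are whether the dependence is monotone, whether it has a threshold, and how predictable the response is. All of them concern the law of $(B^\top x,Y)$, whose dimension does not grow with $p$.

### 1.2 Differential Privacy

Differential privacy (DP; Dwork et al., 2006) limits how much one record can change the law of a published result. Xia, Zhang and Cai (2026) studied the cost of publishing the SIR subspace. For a fixed eigen-gap they obtain the squared error
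$$\frac pn+\frac{p^2}{n^2\varepsilon^2} \tag{2}$$
up to logarithms, with $s\log p$ in place of $p$ when $B$ has $s$ nonzero rows. Their data example then fits a spline to the response against the projected covariates.

An analysis built on published directions inherits the second term of (2) and breaks down once $p$ reaches $n\varepsilon$. Is this the cost of reducing the dimension, or only the cost of publishing the directions?

### 1.3 Related Work and Our Contributions

We show that it is only the cost of publishing them.

1. **A transfer theorem.** Take any reduction method that is stable under deletions and any $\varepsilon$-DP algorithm for reduced data. Their composition, with a small blur in between, can be reproduced in total variation by an algorithm that is $(7\varepsilon,\delta)$-DP on all data sets (Theorem 2).
2. **SIR and sparse SIR.** SIR has the required stability for every covariance matrix (Theorem 3). It suffices that $n$ exceed $p+1/\varepsilon$, rather than $p/\varepsilon$, by logarithmic factors. Theorem 5 treats a sparse version.
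3. **The minimax rate for the link.** Theorems 1 and 4 determine this rate. The term that involves $\varepsilon$ is the same, up to a constant, as when $B$ is known.
4. **A fast version for noisy sums** (Theorem 6).

Earlier private versions of SIR, including the federated method of He et al. (2023), publish the reduction. Hu et al. (2024) bound the extra privacy loss caused by non-private pre-processing in terms of its sensitivity. Here worst-case sensitivity is too large, and the gain comes from cancellation among the displacements of the reduced records. Privacy costs below those of full estimation are known for particular tests and scalar parameters (Narayanan, 2022; Asi et al., 2025; Brown et al., 2026; Hung, 2026). We know of no earlier result of this kind for every downstream pure DP algorithm, or for a nonparametric link.

Several ingredients are borrowed. Algorithm 1 pursues the aim of the extension theorem of Borgs et al. (2018). It combines propose-test-release (Dwork and Lei, 2009) with the monotonization over subsets of Fang et al. (2022) and Linder et al. (2025), applied here to output densities. Private nonparametric rates with a known index are standard (Barber and Duchi, 2014; Cai et al., 2023). Recovering a link by deconvolving an estimated index is an idea of Sawaya et al. (2024), who work without privacy and with $p\asymp n$. The main new argument is the proof of Theorem 2.

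### 1.4 Notation

For vectors, matrices and arrays, $\|\cdot\|$ is the Euclidean norm of the entries. We write $\|\cdot\|_{op}$ for the operator norm, $\sigma_k$ for the $k$th singular value, and $\|F\|_{L^2}^2=\mathbb E\|F(x)\|^2$ for a fresh $x$. The data set has $2n$ records. Throughout, $n$ is large, $0<\varepsilon\le1$, and $n^{-K}\le\delta\le1/n$ for a fixed $K$. Put
$$m_0=\lceil2\varepsilon^{-1}\log(3/\delta)\rceil,\qquad m=7m_0 .$$
The algorithms assume $m\le n/2$. Constants $c,C>0$ depend only on the fixed quantities $k,H,\lambda,K,\alpha,\lambda_x$.

## 2 Preliminaries

### 2.1 Sliced Inverse Regression

The following assumptions are used only for accuracy. Privacy will hold for arbitrary data.

**Assumption A.** The records $(x_i,Y_i)$ are i.i.d., $x\sim N(\mu,\Sigma)$ with unknown $\mu$ and $\Sigma\succ0$, and (1) holds.

The response may take values in any measurable space $\mathcal Y$. Normalize $B$ so that $z=B^\top(x-\mu)\sim N(0,I_k)$. Every affine map $T:\mathbb R^p\to\mathbb R^H$ decomposes as
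$$T(x)=b+\Gamma z+e(x), \tag{3}$$
where $e(x)$ is centered, Gaussian and independent of $(z,Y)$.

Fix $\psi:\mathcal Y\to\mathbb R^H$ with $\|\psi\|\le1$, for example a vector of slice indicators. The best affine approximation of $\psi(Y)$ is
$$T_*(x)=b_*+\Gamma_*z,\qquad b_*=\mathbb E\psi(Y),\quad\Gamma_*=\mathbb E\{\psi(Y)z^\top\}.$$

**Assumption B.** $\sigma_k(\Gamma_*)^2\ge\lambda>0$.

For slices with probabilities bounded below, this is the usual eigen-gap condition. It makes $U=T_*(x)$ a sufficient reduction. Unlike $B^\top x$, the index $U$ has no ambiguity of scale or rotation.

We use SIR in its regression form (Chen and Li, 1998): $T$ is the least squares fit of $\psi(Y)$ on $(1,x)$. For slice indicators, its slope vectors span the sample SIR directions.

### 2.2 Differential Privacy

**Definition 1.** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P\{M(D)\in E\}\le e^\varepsilon\mathbb P\{M(D')\in E\}+\delta$ for all events $E$ and all data sets $D,D'$ that differ in one record. It is $\varepsilon$-DP if this holds with $\delta=0$. Output spaces are standard Borel.

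Our first tool makes an algorithm private while preserving its output law wherever that law is stable under deletions. For each $S\subseteq[2n]$ with $|S|\le m$, let $q_S$ be a positive probability density that does not depend on the records in $S$. Define
$$\overline q=\max_{|S|\le m}e^{-\varepsilon|S|}q_S,\qquad\underline q=\min_{|S|\le m}e^{\varepsilon|S|}q_S,\qquad\gamma=\int(\overline q-\underline q). \tag{4}$$

> **Algorithm 1 (release of a deletion-stable law).**
> 1. For $0\le j\le m$, set $\displaystyle u_j=\max_{|S|\le j}\ \min_{S'\supseteq S,\ |S'|\le m}e^{\varepsilon|S'|}q_{S'}$.
> 2. Let $t$ be the least $j\in\{0,\dots,m_0\}$ with $\int u_j\ge1/2$ and $\int u_{m-j}\le2e^{2\varepsilon m}$. If there is none, let $t=m_0+1$.
> 3. If $t+\mathrm{Laplace}(1/\varepsilon)>m_0/2$, return $\perp$.
> 4. Return a draw from the density proportional to $u=\max_{0\le j\le6m_0}e^{-3\varepsilon j}u_j$.

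**Lemma 1.** *Algorithm 1 is $(7\varepsilon,\delta)$-DP. On every data set, its output law is within $\delta+2\gamma$ of $q_\emptyset$ in total variation.*

## 3 Private Analysis when $p<n$

### 3.1 Minimax Lower Bound with Privacy Constraints

We begin with the basic task that follows a reduction, estimating the link. Let $Y\in[0,1]$, cut $[0,1]$ into $k+1$ equal slices, and let $\psi$ list the indicators of the first $k$. Define $f$ by
$$\mathbb E(Y\mid x)=f\{T_*(x)\}.$$
Let $\mathcal P_\alpha$ be the class of laws that satisfy Assumptions A and B and have Hölder norm $\|f\|_{C^\alpha(\mathbb R^k)}\le K$. The private minimax risk is
$$\mathcal R=\inf_{\hat f\ (\varepsilon,\delta)\text{-DP}}\ \sup_{\mathcal P_\alpha}\ \mathbb E\int_{[0,1]^k}(\hat f-f)^2 .$$

**Theorem 1.** *Let $\alpha\ge1$, $k\le p\le n$ and $n\varepsilon\ge1$. If $\lambda$ is small enough and $K$ is large enough, depending on $k$ and $\alpha$, then*
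$$\mathcal R\ge c\Big\{n^{-\frac{2\alpha}{2\alpha+k}}+(n\varepsilon)^{-\frac{2\alpha}{\alpha+k}}+\Big(\frac p{n\log n}\Big)^{\alpha}\Big\}.$$
*The first two terms remain if $B,\mu,\Sigma$ are known. The third remains without the privacy constraint.*

Unlike (2), this bound has no term containing both $p$ and $\varepsilon$. We now show that no such term is missing.

### 3.2 Algorithm

Call records $1,\dots,n$ the training half. A *reduction method* is any measurable rule that turns training records into an affine map $\mathbb R^p\to\mathbb R^H$. Let $T$ be its output on the training half, decomposed as in (3). Let $T_S$ be its output after the records in $S$ are deleted.

**Definition 2.** The training half is *$(\rho,L)$-stable* if $\|T\|_{L^2}\le2$, $\sigma_k(\Gamma)\ge\sqrt\lambda/2$, $\|e\|_{L^2}\le\rho$, and for all $S\subseteq[n]$ with $|S|\le m$,
$$\|T_S-T\|_{L^2}\le\rho\sqrt{|S|/n},\qquad d_S:=\big\|\mathbb E\{(T_S-T)(x)\,\phi(x)^\top\}\big\|\le L|S|/n, \tag{5}$$
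where $\phi=(1,z^\top,e^\top/\rho)^\top$.

Since $\mathbb E\phi\phi^\top\preceq I$, we have $d_S\le\|T_S-T\|_{L^2}$. The first inequality in (5) therefore implies the second with $L=\rho\sqrt n$.

Let $\mathcal A$ be any $\varepsilon$-DP algorithm for $n$ records in $\mathbb R^H\times\mathcal Y$. For large constants $C_1,C_2,C_3$, set
$$\nu=\frac{C_1L}{n\varepsilon},\qquad R=C_2\nu\log n,\qquad\tau=C_3\rho\sqrt{\log n}+6R .$$
Let $\theta=(A,g,G)$ consist of an $H\times H$ matrix, an $H$-vector and another $H\times H$ matrix, and put $\theta_0=(I,0,\tau I)$. The *plug-in procedure* draws $\theta$ from the density proportional to $\exp(-\|\theta-\theta_0\|/\nu)$ on the ball $\|\theta-\theta_0\|\le2R$. It forms
$$W_i=A\,T(x_i)+g+G\zeta_i+\tau\xi_i,\qquad n<i\le2n, \tag{6}$$
with independent $\zeta_i,\xi_i\sim N(0,I_H)$, and runs $\mathcal A$ on the pairs $(W_i,Y_i)$.

This procedure is not private, because one unusual training record can move $T$ arbitrarily. We repair it as follows.

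> **Algorithm 2 (private analysis with unpublished directions).**
> 1. Draw the vectors $\zeta_i$.
> 2. For $S\subseteq[2n]$, modify the plug-in procedure by deleting the training records in $S$ and replacing the pairs $(W_i,Y_i)$ with $i\in S$ by a fixed dummy. Let $q_S$ be its output density given the data and the $\zeta_i$.
> 3. Run Algorithm 1 on these densities.

### 3.3 Privacy Guarantee and Upper Bound

**Theorem 2 (transfer).** *For every reduction method and every $\varepsilon$-DP algorithm $\mathcal A$, Algorithm 2 is $(7\varepsilon,\delta)$-DP. Suppose that Assumption A holds and $\tau\le1$. Conditionally on any $(\rho,L)$-stable training half, the output laws of Algorithm 2 and of the plug-in procedure are within $\delta+n^{-2}$ in total variation.*

The idea is the following. Deleting a training record moves each of the $n$ reduced records by about $\tau/\sqrt n$. After blurring, each such move changes the log-density of the output by about $\varepsilon/\sqrt n$. Adding these changes in absolute value would give $\varepsilon\sqrt n$. However, the systematic part of the moves can be absorbed by a small shift of the hidden parameter $\theta$. The remaining displacements are independent centered Gaussians, so their effects add in quadrature and give $\varepsilon$.

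For SIR, put
$$\tau_n^2=\frac{p\log^2n}n+\frac{\log^4n}{n\varepsilon},\qquad\eta_n=\sqrt{\frac{\log n}n}+\frac{\log^2n}{n\varepsilon}.$$

**Theorem 3 (SIR).** *Suppose that Assumptions A and B hold and $\tau_n\le c$. Run Algorithm 2 with SIR, $\rho=C\tau_n/\sqrt{\log n}$ and $L=C\log n$. Its output law is within $\delta+2n^{-2}$ in total variation of that of $\mathcal A$ on $n$ records that are, given a random triple $(b',\Gamma',\Omega)$, independent copies of*
$$(b'+\Gamma'z+N,\ Y),\qquad N\sim N(0,\Omega)\text{ independent of }(z,Y). \tag{7}$$
*The triple satisfies $\|b'-b_*\|+\|\Gamma'-\Gamma_*\|\le C\eta_n$ and $\|\Omega\|\le C\tau_n^2$.*

The algorithm $\mathcal A$ may produce a histogram, a synthetic summary plot, a test or a fitted model. No condition number of $\Sigma$ enters. The theorem applies even when $n\varepsilon$ is polylogarithmic and $p$ is nearly $n$.

Taking $\mathcal A$ to be a private deconvolution estimator matches the lower bound.

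**Theorem 4 (the link).** *Let $\alpha>1$ and $n\varepsilon\ge(\log n)^C$. Then*
$$\mathcal R\le C\Big\{n^{-\frac{2\alpha}{2\alpha+k}}+(n\varepsilon)^{-\frac{2\alpha}{\alpha+k}}+\Big(\frac{p\log^2n}n\Big)^{\alpha}\Big\}.$$

For example, take $k=1$, $\alpha=3$ and $\varepsilon=n^{-1/2}$. The error (2) of the direction stops tending to zero at $p\asymp n^{1/2}$. The link is still estimated at the rate $n^{-3/4}$, which is optimal even with a known direction, for all $p\le n^{3/4}/\log^2n$.

## 4 Private Analysis in High Dimensions

When $p\ge n$ we replace least squares by the Lasso, in the spirit of Lin et al. (2019). Write $\tilde x=(1,x^\top)^\top$. The $l$th coordinate of $T_S(x)$ is $\tilde x^\top\hat\beta_S$, where $\hat\beta_S$ minimizes
$$\frac1{2n}\sum_{i\in[n]\setminus S}\{\psi_l(Y_i)-\tilde x_i^\top\beta\}^2+\kappa\|\beta\|_1,\qquad\kappa=C\sqrt{\frac{\log p}n}.$$

**Assumption C.** The mean $\mu$ is zero, the eigenvalues of $\Sigma$ lie in $[\lambda_x^{-1},\lambda_x]$, and $B$ has at most $s$ nonzero rows.

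**Theorem 5 (sparse SIR).** *Suppose that Assumptions A, B and C hold, $p\ge n$, $\varepsilon\ge n^{-1/2}\log^{3/2}n$, and*
$$\bar\tau_n^2:=\frac{s\log p\,\log^2n}n+\frac{\log^4n}{n\varepsilon}\le c .$$
*Run Algorithm 2 with the Lasso reduction, $\rho=C\bar\tau_n/\sqrt{\log n}$ and $L=\rho\sqrt n$. Then the conclusion of Theorem 3 holds with $\bar\tau_n$ in place of both $\tau_n$ and $\eta_n$.*

The term $(s\log p)^2/(n\varepsilon)^2$ from the sparse version of (2) does not appear.

## 5 Computation

Algorithm 1 enumerates $n^{O(m)}$ subsets. For noisy sums, typical data carry a certificate that makes the enumeration unnecessary.

Let $H=k$, let $T$ be the SIR fit, and let $\varphi:\mathbb R^k\times\mathcal Y\to\mathbb R^J$ satisfy $\|D^j\varphi\|\le h^{-j}$ for $j=0,\dots,3$, with derivatives taken in the first argument. A suitably normalized kernel smoother of bandwidth $h$, evaluated on a grid of mesh $h$, has this form.

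**Theorem 6.** *Let $C(p+\varepsilon^{-2})\log^4n/n\le h^2\le1/2$. There is an $(\varepsilon,\delta)$-DP algorithm that first makes a check, using polynomially many arithmetic operations and evaluations of $D\varphi$. If the check succeeds, it returns*
$$\sum_{i>n}\varphi\{T(x_i),Y_i\}+N(0,\sigma^2I_J),\qquad\sigma=C\varepsilon^{-1}\log^{3/2}n .$$
*Suppose that Assumptions A and B hold and that the law of $Y$ given $z$ is $K$-Lipschitz in $z$ in total variation. Then the check succeeds with probability at least $1-n^{-2}$.*

When the check fails, the algorithm falls back on Algorithm 1. The privacy guarantee covers the output and not the running time.

## 6 Conclusion and Discussion

The factor $p/\varepsilon$ in private sufficient dimension reduction pays for publishing the directions. The relation between the response and the indices can be learned with a privacy cost that does not involve $p$. An outside user who wants to evaluate the index at arbitrary covariate vectors still needs the directions, and (2) applies to that task.

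Three questions remain open. The first is whether Theorem 3 extends to sub-Gaussian designs under the linearity condition. The second is whether $\mathcal A$ may be an arbitrary $(\varepsilon,\delta)$-DP algorithm. The third is whether the rate in Theorem 4 can be attained in worst-case polynomial time.

## Appendix A. Proof of Lemma 1

Let $D$ and $D'$ differ in record $i$, and mark quantities computed from $D'$ with a prime. The functions $u_j$ increase with $j$. Replacing $S$ by $S\cup\{i\}$ can only increase the inner minimum, which then does not involve record $i$. Hence
$$u_j\le u'_{j+1},\qquad0\le j<m, \tag{8}$$
and symmetrically. If $j<m_0$ meets the conditions of step 2 for $D$, then $j+1$ meets them for $D'$. So $|t-t'|\le1$, and step 3 is $\varepsilon$-DP.

If $t$ or $t'$ equals $m_0+1$, both are at least $m_0$. Each run then returns $\perp$ except with probability at most $e^{-\varepsilon m_0/2}/2\le\delta$.

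Otherwise $t,t'\le m_0$. With $Z=\int u$, step 2 gives
$$Z\ge\tfrac12e^{-3\varepsilon m_0},\qquad e^{-18\varepsilon m_0}\int u_{6m_0}\le2e^{-4\varepsilon m_0}\le\beta Z,\qquad\beta:=4e^{-\varepsilon m_0}\le\delta/2 .$$
The same holds for $D'$. By (8), $u\le e^{3\varepsilon}u'+e^{-18\varepsilon m_0}u_{6m_0}$. Integrating the symmetric inequality gives $(1-\beta)Z'\le e^{3\varepsilon}Z$. The laws $Q,Q'$ of step 4 therefore satisfy
$$Q(E)\le\frac{e^{6\varepsilon}}{1-\beta}Q'(E)+\beta,\qquad\text{so}\qquad Q(E)\le e^{6\varepsilon}Q'(E)+2\beta .$$
Together with step 3, this proves privacy.

For accuracy we may assume $\gamma\le1/2$. We have $\underline q\le q_\emptyset\le\overline q$ and $u_0=\underline q$. Taking $S'=S$ in step 1 gives $u_j\le e^{2\varepsilon j}\overline q$. Thus $t=0$ and $\underline q\le u\le\overline q$. Step 3 returns $\perp$ with probability at most $\delta$. Both $u/Z$ and $q_\emptyset$ dominate $\underline q/\int\overline q$, which has mass at least $1-\gamma$. ∎

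## Appendix B. Proof of the Minimax Lower Bound

We prove Theorem 1. Let $Y'=z+N(0,I_k)$. Let $l$ be the index of the first positive coordinate of $Y'$, with $l=k+1$ if there is none. For a function $v$ with $\|v\|_{C^\alpha}\le1/2$, draw a sign $\varsigma$ with conditional mean $v(z)$ given $(x,Y')$. Let $Y$ be the midpoint of slice $l$ plus $\varsigma/(4k+4)$.

Then $b_*$ and $\Gamma_*$ do not depend on $v$, and $\Gamma_*$ is triangular with positive diagonal. Moreover
$$f(b_*+\Gamma_*z)=f_0(z)+v(z)/(4k+4),$$
where $f_0$ is fixed and has bounded derivatives of all orders. These laws belong to $\mathcal P_\alpha$.

**The first two terms.** Fix $\mu,\Sigma,B$. Let $v$ be a signed sum of order $h^{-k}$ disjoint smooth bumps, of width $h$ and height $ch^\alpha$, inside the preimage of $[0,1]^k$. Flipping one sign changes the law of a record by at most $Ch^{2\alpha+k}$ in Kullback–Leibler divergence and $Ch^{\alpha+k}$ in total variation.

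Changing one record moves the law of a private output by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. Couple the records and replace them one at a time, as in Acharya et al. (2021). Together with Pinsker's inequality, this bounds the distance between the two output laws by
$$C\min\{(nh^{2\alpha+k})^{1/2},\ n\varepsilon h^{\alpha+k}\}.$$
This is at most $1/2$ for $h=c\max\{n^{-1/(2\alpha+k)},(n\varepsilon)^{-1/(\alpha+k)}\}$. Assouad's lemma gives $\mathcal R\ge ch^{2\alpha}$.

**The third term.** We may assume $p\ge2k$, since otherwise the first term dominates. Put $p'=p-k$ and $n'=2n$. Draw $\beta\sim N(0,I_{p'}/n')$ once, and let
$$x=(z_1+\beta^\top w,\ z_2,\dots,z_k,\ w),\qquad w\sim N(0,I_{p'}),$$
with $w$ independent of $(z,Y',\varsigma)$. Assumption A holds for each $\beta$, and $f$ does not depend on $\beta$. We compare $v=0$ with
$$v(z)=a\cos(\omega z_1),\qquad\omega^2=76\,n'\log n'/p',\qquad a=c_0\omega^{-\alpha},$$
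where $c_0$ is small. The squared distance between the two links is at least $ca^2$. By Le Cam's two-point argument, it suffices to bound the total variation distance between the two mixtures by $1/2$.

Reveal $\mathcal O=(x_i,Y_i')_{i\le n'}$ and the signs $\varsigma_i$. The law of $\mathcal O$ is the same under both hypotheses, and the likelihood ratio is
$$\Lambda=\sum_{F\subseteq[n']}a^{|F|}c_F\prod_{i\in F}\varsigma_i,\qquad c_F=\mathbb E\Big\{\prod_{i\in F}\cos(\omega z_{i1})\,\Big|\,\mathcal O\Big\}.$$
Let $X_1$ have rows $w_i^\top$. Given the $Y_i'$, the variables $z_{i1}$ are independent Gaussians of variance $1/2$. Hence, given $\mathcal O$, the vector $\mathbf z=(z_{i1})_i$ is Gaussian with covariance
$$X_1(n'I+2X_1^\top X_1)^{-1}X_1^\top .$$
The event $\mathcal E=\{\|X_1\|_{op}\le3\sqrt{n'}\}$ has probability at least $1-e^{-n}$. On $\mathcal E$, this covariance dominates $X_1X_1^\top/(19n')$.

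For $|F|=j$, the product of cosines is an average of functions $\exp(\mathrm i\,y^\top\mathbf z)$ with $\|y\|^2=\omega^2j$. Jensen's inequality gives
$$\mathbb E(c_F^2\mathbf 1_{\mathcal E})\le\mathbb E\exp\Big(-\frac{\omega^2j}{19n'}\chi^2_{p'}\Big)=\Big(1+\frac{2\omega^2j}{19n'}\Big)^{-p'/2}.$$
If $2\omega^2j\le19n'$, the right side is at most $(n')^{-2j}$. Otherwise $\binom{n'}ja^{2j}\le(en'a^2/j)^j\le c_0^{2j}$, because $\alpha\ge1$ and $\omega\ge1$. Under $v=0$ the signs are uniform and independent of $\mathcal O$, so
$$\mathbb E_0\{(\Lambda-1)^2\mathbf 1_{\mathcal E}\}\le\sum_{j\ge1}\{(n')^{-j}+c_0^{2j}\}\le1/4 .$$
The total variation distance is at most $1/4+e^{-n}$. ∎

## Appendix C. Proof of the Transfer Theorem

We prove Theorem 2. The algorithm $\mathcal A$ has positive, jointly measurable output densities $a(o\mid\cdot)$ that, for every $o$, change by a factor of at most $e^\varepsilon$ when one record changes. To construct them, use its law on one fixed input as the reference measure. Then take the upper limit of probability ratios along a refining sequence of finite partitions that generates the $\sigma$-field.

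Privacy follows from Lemma 1 for each fixed value of the $\zeta_i$.

For accuracy, fix a stable training half. By Lemma 1 it suffices to show $\mathbb E\gamma\le Cn^{-3}$, where the expectation is over the second half and the $\zeta_i$. Each dummy changes $q_S$ by a factor of at most $e^\varepsilon$, so the extrema in (4) may be restricted to $S\subseteq[n]$.

**Step 1: the smoothed log-density.** For $\mathbf t=(t_i)_{i>n}$, define
$$\ell_o(\mathbf t)=\log\mathbb E_\xi\,a\{o\mid(t_i+\tau\xi_i,Y_i)_{i>n}\}.$$
As a function of $t_i$ alone, this has the form $\log\mathbb E\,v(t_i+\tau\xi_i)$ with $\sup v\le e^\varepsilon\inf v$. Put $\bar v=\{v(t_i+\tau\xi_i)-\inf v\}/\mathbb Ev$, so that $0\le\bar v\le2\varepsilon$. Then
$$\nabla_i\ell_o=\tau^{-1}\mathbb E(\bar v\,\xi_i),\qquad\nabla_i^2\ell_o=\tau^{-2}\mathbb E\{\bar v(\xi_i\xi_i^\top-I)\}-\nabla_i\ell_o\nabla_i\ell_o^\top .$$
Consequently, everywhere,
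$$\|\nabla_i\ell_o\|\le2\varepsilon/\tau,\qquad\|\nabla_i^2\ell_o\|_{op}\le7\varepsilon/\tau^2. \tag{9}$$

Let $\pi$ be the untruncated probability density proportional to $\exp(-\|\theta-\theta_0\|/\nu)$. Let $\Theta_j$ be the closed ball of radius $jR$ about $\theta_0$. Choose $C_2$ so that $\pi(\Theta_1)\ge1-n^{-3}$ and $\nu\varepsilon m\le R$. With $t_i^S(\theta)=AT_S(x_i)+g+G\zeta_i$,
$$q_S(o)=\frac1{\pi(\Theta_2)}\int_{\Theta_2}\pi(\theta)\,e^{\ell_o\{\mathbf t^S(\theta)\}}\,d\theta. \tag{10}$$

**Step 2: absorbing the systematic displacement.** Write $T_S=b_S+\Gamma_Sz+e_S$ as in (3). Put $V=\mathbb E(ee^\top)$ and $V_S=\mathbb E(e_Se^\top)$. Then
$$d_S^2=\|b_S-b\|^2+\|\Gamma_S-\Gamma\|^2+\|V_S-V\|^2/\rho^2,\qquad d_S\le\frac{\nu\varepsilon|S|}{C_1}\le\frac R{C_1}. \tag{11}$$
For large $C_1$ we have $\sigma_k(\Gamma_S)\ge\sqrt\lambda/4$. Let $E_S=(\Gamma-\Gamma_S)\Gamma_S^+$, where $\Gamma_S^+$ is the Moore–Penrose inverse. Then $\|E_S\|\le Cd_S$ and $(I+E_S)\Gamma_S=\Gamma$.

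On $\Theta_3$ we have $\|A\|_{op}\le3/2$ and $\|G^{-1}\|_{op}\le2/\tau$. Define $\Psi_S(\theta)=(A',g',G')$ there by
$$A'=A(I+E_S),\qquad g'=g+Ab-A'b_S,\qquad G'=G+(AV-A'V_S)A^\top G^{-\top}.$$
By (11), $\|b-(I+E_S)b_S\|\le Cd_S$ and $\|V-(I+E_S)V_S\|\le C\rho d_S$. Since $\rho\le\tau\le1$, it follows that on $\Theta_3$
$$\|\Psi_S(\theta)-\theta\|\le Cd_S,\qquad\|D\Psi_S(\theta)-I\|_{op}\le Cd_S/\tau. \tag{12}$$

Recall that $\nu\le R\le\tau$. For large $C_1$, the first bound in (12) is at most $\nu\varepsilon|S|/4\le R$, the second is at most $1/2$, and $|\log\det D\Psi_S|\le\varepsilon|S|/4$. Thus $\Psi_S$ is injective on $\Theta_3$ and maps $\Theta_1$ into $\Theta_2$. Its image contains $\Theta_2$: for $\theta'\in\Theta_2$, the map $\theta\mapsto\theta'+\theta-\Psi_S(\theta)$ is a contraction of $\Theta_3$ and so has a fixed point. Finally,
$$e^{-\varepsilon|S|/2}\le\frac{\pi\{\Psi_S(\theta)\}\det D\Psi_S(\theta)}{\pi(\theta)}\le e^{\varepsilon|S|/2}. \tag{13}$$

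**Step 3: the remaining displacement is independent noise.** Fix $\theta\in\Theta_3$ and write $t_i=t_i^\emptyset(\theta)$. By the choice of $A'$ and $g'$, the constant terms and the terms in $z_i$ cancel in
$$y_i:=t_i^S\{\Psi_S(\theta)\}-t_i=A'e_S(x_i)+G'\zeta_i-\{Ae(x_i)+G\zeta_i\}.$$
By the choice of $G'$,
$$\mathbb E\big[y_i\{Ae(x_i)+G\zeta_i\}^\top\big]=A'V_SA^\top+G'G^\top-AVA^\top-GG^\top=0 .$$
The vectors $y_i$ and $Ae(x_i)+G\zeta_i$ are jointly Gaussian and jointly independent of $(z_i,Y_i)$. Hence the $y_i$ are i.i.d. centered Gaussian vectors, independent of $\mathcal F=(t_i,Y_i)_{i>n}$. Writing $y_i=A'(e_S-e)(x_i)+(A'-A)e(x_i)+(G'-G)\zeta_i$ and using (5) and (12), we get
$$\mathbb E\|y_i\|^2\le C\|T_S-T\|_{L^2}^2\le C\rho^2|S|/n .$$

Fix $o$, let $\Delta_S=\ell_o(\mathbf t+\mathbf y)-\ell_o(\mathbf t)$, and condition on $\mathcal F$. Add the $y_i$ one at a time. The linear terms have mean zero, so (9) gives
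$$|\mathbb E(\Delta_S\mid\mathcal F)|\le C\varepsilon|S|\rho^2/\tau^2 .$$
Also by (9), $\ell_o$ is $2\varepsilon\sqrt n/\tau$-Lipschitz. By Gaussian concentration, $\Delta_S$ is conditionally sub-Gaussian with variance proxy $C\varepsilon^2|S|\rho^2/\tau^2$.

Take $\omega=40\varepsilon^{-1}\log n$. Since $\tau^2\ge C_3^2\rho^2\log n$, for large $C_3$,
$$\mathbb E\big[e^{\omega(|\Delta_S|-\varepsilon|S|/2)}\,\big|\,\mathcal F\big]\le2e^{-\omega\varepsilon|S|/8}=2n^{-5|S|}.$$
Let $M=M(o,\theta)=\max_{|S|\le m}(|\Delta_S|-\varepsilon|S|/2)$. It is nonnegative because $\Delta_\emptyset=0$. Use $(e^x-1)_+\le e^{\omega x}$ and sum over nonempty $S$ to obtain
$$\mathbb E(e^M\mid\mathcal F)\le1+\sum_{j\ge1}2n^{-4j}\le1+n^{-3}. \tag{14}$$

**Step 4: the envelopes.** Change variables by $\Psi_S$ in (10) and apply (13). The resulting bounds do not depend on $S$:
$$\overline q(o)\le\frac1{1-n^{-3}}\int_{\Theta_3}\pi(\theta)e^{\ell_o(\mathbf t)+M}\,d\theta,\qquad\underline q(o)\ge\int_{\Theta_1}\pi(\theta)e^{\ell_o(\mathbf t)-M}\,d\theta .$$
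For fixed $(o,\theta)$, the factor $e^{\ell_o(\mathbf t)}$ is $\mathcal F$-measurable, and it integrates to one over $o$. Fubini's theorem, (14) and $e^{-M}\ge2-e^M$ give
$$\mathbb E\int\overline q\le\frac{1+n^{-3}}{1-n^{-3}},\qquad\mathbb E\int\underline q\ge(1-n^{-3})^2 .$$
Thus $\mathbb E\gamma\le Cn^{-3}$. ∎

## Appendix D. Proofs of the Upper Bounds when $p<n$

In the remaining appendices, each of the finitely many high-probability statements fails with probability at most $Cn^{-3}$, after the indicated union bounds.

### D.1 Proof of Theorem 3

Least squares is affine equivariant, so we may assume $x=(z,w)\sim N(0,I_p)$. Let $X=(X_0,X_1)$ be the training design, where $X_0$ holds the columns $(1,z)$. Write $T(x)=\hat\Theta^\top\tilde x$ and $T_*(x)=\Theta_*^\top\tilde x$, with blocks indexed in the same way. The $L^2$ norm of an affine map is now the norm of its coefficients.

Let $P$ be the hat matrix and $r_j$ the fitted residuals. Subscripts $S$ and $-S$ select and delete rows. Put $d=p+m\log n$, so that $\rho^2\ge Cd\log n/n$.

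**The design.** An $N\times q$ matrix with independent isotropic sub-Gaussian rows has singular values within $C\sqrt q+t$ of $\sqrt N$, with probability at least $1-2e^{-ct^2}$ (Vershynin, 2010, Theorem 5.39). A union bound over $|S|\le m$ gives
$$\tfrac n2I\preceq X^\top X\preceq2nI,\qquad\|X_S\|_{op}^2\le Cd .$$
Hence $\|P_{SS}\|_{op}\le1/2$ and $X_{-S}^\top X_{-S}\succeq nI/4$.

**Estimation error.** Let $Z$ have rows $\psi(Y_i)-T_*(x_i)$. These are sub-Gaussian functions of $(z_i,Y_i)$, orthogonal to $(1,z_i)$. Bernstein's inequality gives $\|Z\|^2\le Cn$ and $\|X_0^\top Z\|^2\le Cn\log n$. Since $X_1$ is independent of $Z$, also $\|X_1^\top Z\|^2\le Cnd$. Thus $\|T-T_*\|_{L^2}^2\le Cd/n$, which yields the first three conditions of Definition 2.

The normal equations give
$$X_0^\top X_0(\hat\Theta_0-\Theta_{*0})=X_0^\top Z-X_0^\top X_1\hat\Theta_1 .$$
Condition on $X_0$ and the responses. By the Frisch–Waugh formula, $\hat\Theta_1$ depends only on the projection of $X_1$ orthogonal to the columns of $X_0$. It is therefore independent of the Gaussian matrix $X_0^\top X_1$. So $\|X_0^\top X_1\hat\Theta_1\|\le C\sqrt{n\log n}$, and
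$$\|b-b_*\|+\|\Gamma-\Gamma_*\|\le C\sqrt{\log n/n}. \tag{15}$$

**Deletions.** If a matrix $F$ is independent of $x_j$, then with probability at least $1-n^{-5}$,
$$\|F^\top\tilde x_j\|\le C\sqrt{\log n}\,\|F\|. \tag{16}$$
We have $r_j=(1-P_{jj})\{\psi(Y_j)-T_{\{j\}}(x_j)\}$. Also $\|\hat\Theta_{\{j\}}\|\le2$, because $\|X_{-j}\hat\Theta_{\{j\}}\|\le\sqrt n$. So (16) gives $\max_j\|r_j\|\le C\sqrt{\log n}$. The case-deletion formula
$$\hat\Theta-\hat\Theta_S=(X^\top X)^{-1}X_S^\top(I-P_{SS})^{-1}r_S \tag{17}$$
now yields
$$\|T_S-T\|_{L^2}\le Cn^{-1}\sqrt{d\,|S|\log n}\le\rho\sqrt{|S|/n}.$$

Write $\phi(x)=\Phi^\top\tilde x$ and $v_j=n(X^\top X)^{-1}\tilde x_j$. By the Sherman–Morrison formula, $v_j=(1-P_{jj})\,n(X_{-j}^\top X_{-j})^{-1}\tilde x_j$. Define $\Phi_j$ like $\Phi$, but from $T_{\{j\}}$. Then $\|\Phi-\Phi_j\|\le n^{-1/2}$, $\|\Phi_j\|\le C$ and $\|v_j\|\le C\sqrt n$. Applying (16) to $F=n(X_{-j}^\top X_{-j})^{-1}\Phi_j$ gives
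$$\max_j\|\Phi^\top v_j\|\le C\sqrt{\log n}. \tag{18}$$
By (17) and (18), $d_S=\|\Phi^\top(\hat\Theta_S-\hat\Theta)\|\le C|S|\log n/n$.

The training half is therefore stable, and satisfies (15), with probability at least $1-n^{-2}$. Here $R\le C\eta_n$ and $\tau\le C\tau_n\le1$. Given the training half and $\theta$, the records in (6) have the form (7), with
$$b'=Ab+g,\qquad\Gamma'=A\Gamma,\qquad\Omega=AVA^\top+GG^\top+\tau^2I .$$
Theorem 2 and (15) finish the proof. ∎

### D.2 Proof of Theorem 4

We may assume $\tau_n\le c$, since otherwise the bound is trivial. Apply Theorem 3 with budget $\varepsilon/7$, returning $\hat f=0$ on $\perp$. The loss will be bounded, so the total variation error adds $O(1/n)$ to the risk. It remains to construct $\mathcal A$ for i.i.d. records $(W,Y)$ as in (7), with a fixed unknown triple. Write $W=U'+N$.

For $j=0,1$, let $g_j$ be the density of the measure $\mathbb E(Y^j;U\in\cdot)$, and define $g_j'$ likewise from $U'$. Then $f=g_1/g_0$, and all four functions have bounded $C^\alpha$ norm. On $[0,1]^k$ we have $g_0\ge c$ and, because $\alpha>1$, $|g_j'-g_j|\le C\eta_n$. Choose
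$$h\asymp\max\{n^{-1/(2\alpha+k)},\ (n\varepsilon)^{-1/(\alpha+k)},\ \tau_n\},$$
with $1/h$ an integer multiple of $\lceil\alpha\rceil$.

**Estimating the blur.** If $\alpha\le2$, set $\hat\Omega=0$. Otherwise use that $\psi(Y)-U$ is orthogonal to affine functions of $z$, so that
$$\mathbb E[\{W-\psi(Y)\}W^\top]=\Omega+\mathbb E\{(U'-U)U'^\top\}=\Omega+O(\eta_n).$$
Average these matrices over half of the reduced records, with entries clipped at $C\log n$. Add Laplace noise of scale $C\log n/(n\varepsilon)$, and project onto the symmetric matrices of norm at most $C\tau_n^2$. The result satisfies $\mathbb E\|\hat\Omega-\Omega\|^2\le C\eta_n^2$.

**Deconvolution.** Fix a smooth, even, compactly supported function $\chi$ that equals one near zero. Let $\mathcal K_\Delta$ have Fourier transform $\chi(\omega)\exp\{\omega^\top\Delta\omega/(2h^2)\}$. For $\|\Delta\|\le Ch^2$, these kernels have uniformly bounded Schwartz seminorms.

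At each $u\in h\mathbb Z^k\cap[0,1]^k$, let $\hat g_j(u)$ be the average of $Y_i^jh^{-k}\mathcal K_{\hat\Omega}\{(u-W_i)/h\}$ over the other half, plus Laplace noise of scale $C/(n\varepsilon h^k)$. Since
$$\sup_w\sum_{u\in h\mathbb Z^k}|\mathcal K_{\hat\Omega}\{(u-w)/h\}|\le C,$$
the two releases together are $(\varepsilon/7)$-DP.

Given $\hat\Omega$, the variance of $\hat g_j(u)$ is at most $C\{(nh^k)^{-1}+(n\varepsilon h^k)^{-2}\}$. Its mean is the convolution of $g_j'$ with $h^{-k}\mathcal K_\Delta(\cdot/h)$, where $\Delta=\hat\Omega-\Omega$.

The kernel $\mathcal K_0$ has integral one and vanishing moments, so its bias is at most $Ch^\alpha$. The difference $\mathcal K_\Delta-\mathcal K_0$ has zero integral, zero first moments and seminorms at most $C\|\Delta\|/h^2$. It adds a bias of at most $C\|\Delta\|h^{\min(\alpha,2)-2}$. This is at most $Ch^\alpha$ if $\alpha\le2$, and at most $C\|\Delta\|$ otherwise.

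At every grid point, $\hat g_1/\max(\hat g_0,c)$ therefore estimates $f$ with mean squared error at most
$$C\{h^{2\alpha}+(nh^k)^{-1}+(n\varepsilon h^k)^{-2}+\eta_n^2\}.$$
Interpolate by piecewise tensor-product polynomials of degree $\lceil\alpha\rceil$, and clip to $[0,1]$. This gives the same bound for the integrated risk. Since $\alpha+k>2$ and $n\varepsilon\ge(\log n)^C$, the first two terms of the theorem dominate both $\eta_n^2$ and $\{\log^4n/(n\varepsilon)\}^\alpha$. ∎

## Appendix E. Proof of the Upper Bound in High Dimensions

We prove Theorem 5, one coordinate of $\psi$ at a time. Let $X$ have rows $\tilde x_i^\top$, and let $Z$ be the vector of population residuals. The population coefficient $\beta_*$ has at most $s+1$ nonzero entries. Coefficient norms and $L^2$ norms are equivalent. The hypothesis on $\varepsilon$ gives $m\le C\sqrt{n/\log n}$.

With high probability, the following hold for all $|S|\le m$ and all vectors $v$:
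$$c\|v\|^2-C\frac{\log p}n\|v\|_1^2\le\frac{\|X_{-S}v\|^2}n\le C\|v\|^2+C\frac{\log p}n\|v\|_1^2, \tag{19}$$
$$\|X_{-S}^\top Z_{-S}\|_\infty\le C\sqrt{n\log p}+Cm\sqrt{\log p\,\log n}\le n\kappa/2. \tag{20}$$
For fixed $S$, (19) is Lemma 1 of Loh and Wainwright (2012), and it fails with probability at most $Ce^{-cn}$. The rows can be centered by random signs without changing the Gram matrix. A union bound covers all $S$. Inequality (20) follows from Bernstein's inequality for the full sum and from the maximal entries of $X$ and $Z$.

We follow the usual Lasso argument (Bickel et al., 2009). Put $v=\hat\beta_S-\beta_*$. Optimality and (20) give $\|v\|_1\le4\sqrt{s+1}\,\|v\|$ and $\|X_{-S}v\|^2/n\le3\kappa\sqrt{s+1}\,\|v\|$. By (19),
$$\|v\|^2+\|X_{-S}v\|^2/n\le Cs\kappa^2 .$$
In particular $\|T-T_*\|_{L^2}\le\rho$.

Let $\hat s$ be the size of the support of $\hat\beta_S$. On that support, the optimality conditions and (20) force each entry of $X_{-S}^\top X_{-S}v/n$ to have magnitude at least $\kappa/2$. By (19), $\hat s\kappa^2\le C(1+\hat s\log p/n)s\kappa^2$, so $\hat s\le Cs$.

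Let $r$ be the residual vector of $\hat\beta_\emptyset$. Comparing the objectives with and without record $j$ shows that $|r_j|\le|\psi_l(Y_j)-\tilde x_j^\top\hat\beta_{\{j\}}|$. By (16), this is at most $C\sqrt{\log n}$.

Now put $y=\hat\beta_\emptyset-\hat\beta_S$, which has at most $Cs$ nonzero entries. Subtract the two optimality conditions and take the inner product with $y$. Monotonicity of the subdifferential gives
$$\|X_{-S}y\|^2\le r_S^\top X_Sy .$$
The left side is at least $cn\|y\|^2$ by (19). The singular value bound of Appendix D.1, with a union bound over supports and over $S$, gives $\|X_Sy\|^2\le C(s\log p+m\log n)\|y\|^2$. Hence
$$\|y\|\le Cn^{-1}\sqrt{(s\log p+m\log n)\,|S|\log n}.$$
This proves the first inequality in (5), and the second follows with $L=\rho\sqrt n$. Finally $R=C\rho\log n/(\varepsilon\sqrt n)\le C\rho$, so $\tau\le C\bar\tau_n$. We conclude as in Appendix D.1. ∎

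## Appendix F. Proof of Theorem 6

Use the notation of Appendix D.1. Let $X'$ be the design of the second half, put $\kappa=C\sqrt{\log n}$, and define
$$J_j=\frac1n\sum_{i>n}(v_j^\top\tilde x_i)\,D\varphi\{T(x_i),Y_i\}.$$
The check, which is affine invariant, is
$$X^\top X\succ0,\quad X'^\top X'\preceq4X^\top X,\quad\max_jP_{jj}+m\max_{i\ne j}|P_{ij}|\le h^2,\quad\max_j(\|r_j\|\vee\|J_j\|)\le\kappa .$$
Let $F_S$ be the sum in the theorem, computed without the records in $S$, and let $q_S$ be the $N(F_S,\sigma^2I)$ density. The algorithm samples from $q_\emptyset$ if the check succeeds, and runs Algorithm 1 otherwise.

**Privacy.** Suppose that the check succeeds. For $S\subseteq[n]$ with $|S|\le m$, Gershgorin's theorem gives $\|P_{SS}\|_{op}\le h^2\le1/2$. So $\tilde r=(I-P_{SS})^{-1}r_S$ has norm at most $2\kappa\sqrt{|S|}$, and (17) gives
$$\sum_{i>n}\|(T_S-T)(x_i)\|^2\le4\operatorname{tr}(\tilde r^\top P_{SS}\tilde r)\le16h^2\kappa^2|S| .$$
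The linear term in the Taylor expansion of $F_S-F_\emptyset$ is $-\sum_{j\in S}J_j\tilde r_j$.

Let $\mathcal V$ consist of the columns of the matrices $J_j/\kappa$ and the vectors $\varphi(t,Y_i)$ and $h^2\partial_a\partial_b\varphi(t,Y_i)$, for $i>n$ and $\|t-T(x_i)\|\le4h\kappa\sqrt m$. By Taylor's formula, for every $S\subseteq[2n]$ with $|S|\le m$,
$$F_S-F_\emptyset\in C\kappa^2|S|\,\overline{\operatorname{conv}}(\pm\mathcal V).$$
The set $\mathcal V$ lies in the unit ball, and its covering number at scale $u\le1$ is at most $(n/u)^C$. Let $\xi\sim N(0,I_J)$ and $\Xi=\sup_{v\in\mathcal V}|v^\top\xi|$. Dudley's bound gives $\mathbb E\Xi\le C\sqrt{\log n}$, and $\Xi$ is 1-Lipschitz in $\xi$.

At the output $F_\emptyset+\sigma\xi$,
$$\Big|\log\frac{q_S}{q_\emptyset}\Big|\le\frac{C\kappa^2|S|\,\Xi}\sigma+\frac{C\kappa^4|S|m}{\sigma^2}\le\frac{\varepsilon|S|}2\Big(\frac\Xi{\Xi_0}+1\Big).$$
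Here $\Xi_0=C'\sqrt{\log n}$, and $C'$ can be made arbitrarily large through the constant in $\sigma$. Thus $\overline q=\underline q$ when $\Xi\le\Xi_0$, and Gaussian concentration gives
$$\gamma\le\mathbb E\big(e^{\varepsilon m\Xi/\Xi_0};\ \Xi>\Xi_0\big)\le\delta .$$
On every data set, the output law is therefore within $3\delta$ of that of Algorithm 1. The algorithm is $(7\varepsilon,C\delta)$-DP, and we rescale $\varepsilon$ and $\delta$ by constants.

**The check succeeds.** Appendix D.1 gives the conditions on the two designs and the residuals. It also gives $\|\tilde x_j\|^2+\|v_j\|^2\le Cp\log n$, which bounds $P_{jj}$. The Sherman–Morrison formula and (16) give $|P_{ij}|\le C\sqrt p\log n/n$ for $i\ne j$. So the condition on $P$ holds.

Condition on the training half. The summands of $J_j$ have norm at most $|v_j^\top\tilde x_i|/h$. Truncation and Hoeffding's inequality in Hilbert space give
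$$\|J_j-\mathbb EJ_j\|\le\frac{C\|v_j\|\log n}{h\sqrt n}\le C .$$
Split $v_j=(v_{j0},v_{j1})$ like the design. Stein's identity in $w$ gives
$$\mathbb EJ_j=\mathbb E\{(1,z^\top)v_{j0}\,D\varphi\}+\mathbb E(D^2\varphi)\,\hat\Theta_1^\top v_{j1}.$$
By (18), $\|v_{j0}\|\le C\sqrt{\log n}$ and $\|\hat\Theta_1^\top v_{j1}\|\le C\rho\sqrt{\log n}$.

Since $\Gamma$ has a bounded inverse, a shift of the first argument of $\varphi$ is a comparable shift of $z$. By the Lipschitz assumption, shifting $z$ by $u$ changes the law of $(z,Y)$ by $O(\|u\|)$ in total variation. The same holds when this law is weighted by a coordinate of $z$. Therefore
$$\|\mathbb E\{(1,z)\otimes D\varphi\}\|\le C\sup\|\varphi\|\le C,\qquad\|\mathbb ED^2\varphi\|\le C\sup\|D\varphi\|\le C/h .$$
As $\rho\le h$, we obtain $\|J_j\|\le\kappa$. ∎
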